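\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Online Adjoint Methods without a Spectral Gap:\\ the Critical Dimensions Two and Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online adjoint algorithm of Sirignano and Spiliopoulos for the Poisson equation on $\R^n$, with learning rate $c/(1+t)$. The spectral gap on which existing convergence proofs rely is absent, and we show that the dimension decides the outcome. For affine source terms with nonnegative, compactly supported basis functions, the algorithm converges to the minimizer for all data if $n\geq3$. If $n\leq2$, then for generic data the design variables are not bounded by any power of $t$, however strong the regularization and however small $c$. In dimensions three and four the objective function is infinite off a hypersurface, and the algorithm finds this hypersurface by itself: the divergent part of the adjoint acts as a Lagrange multiplier. The convergence rate is $1/\log t$ for $n=4$ and, when $c$ is large enough, $t^{-|n-4|/2}$ for the other $n\geq3$. These rates are sharp. The convergence results extend to a class of nonlinear sources with non-convex objective functions.
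\end{abstract}

\section{Introduction}

Adjoint methods obtain the gradient of a PDE-constrained objective function from one additional PDE. One-shot and pseudo-time-stepping methods do not solve either PDE to completion. They advance the state, the adjoint and the design variables together; see, for example, \cite{Gauger,HS,SMS,Taasan}. Sirignano and Spiliopoulos \cite{SS} analyzed a continuous-time method of this kind, the online adjoint algorithm, for a linear elliptic operator $A$ on a bounded domain. They proved that the gradient of the objective function tends to zero, and they obtained the rate $t^{-1/2}$ in the strongly convex case.

Their proof rests on the spectral gap $(Au,u)\geq\lambda\norm{u}^2$, $\lambda>0$, which makes the relaxed PDEs forget the past exponentially fast. The related convergence results known to us have a similar requirement. The analyses of one-shot and single-loop methods in \cite{BHV,Gauger,JNV} assume a contractive solver. For instance, the step size guaranteed in \cite[Theorem 3.9]{BHV} is of order $(1-\varrho)^4$ as the contraction factor $\varrho$ tends to one. Feedback optimization \cite{BD,Hauswirth} and low-gain control \cite{LT} use exponential stability of the plant. Two-timescale stochastic approximation \cite{Borkar} needs no exponential rate, but it needs a stable equilibrium of the fast variables for every frozen value of the slow ones.

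In this paper we ask what the online adjoint algorithm does when $\lambda=0$. This is the limiting situation for large computational domains. We take $A=-\Delta$ on $\R^n$ and keep the objective function of \cite{SS},
\begin{equation}\label{Obj}
J(\theta)=\frac12\int_{\R^n}\big(u^*(x)-h(x)\big)^2dx+\frac\gamma2|\theta|^2,\qquad Au^*=f(\cdot,\theta),\qquad\theta\in\R^d.
\end{equation}
We set $J(\theta)=+\infty$ if the PDE has no solution $u^*\in L^2(\R^n)$.

\subsection{The online adjoint algorithm on $\R^n$}

We leave the algorithm unchanged:
\begin{equation}\label{Alg}
\begin{aligned}
\partial_tu&=-Au+f(\cdot,\theta(t)),& u(0)&=u_0,\\
\partial_t\hat u&=-A\hat u+u-h,& \hat u(0)&=\hat u_0,\\
\theta'(t)&=-\alpha(t)\Big(\int_{\R^n}\hat u(t,x)\nabla_\theta f(x,\theta(t))\,dx+\gamma\theta(t)\Big),& \theta(0)&=\theta_0.
\end{aligned}
\end{equation}
The learning rate is $\alpha(t)=c/(1+t)$, the model choice in \cite{SS}. A central role is played by the mass of the source,
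\[
m(\theta)=\int_{\R^n}f(x,\theta)\,dx.
\]
If $n\leq4$ and $\theta$ is frozen at a point with $m(\theta)\neq0$, then $J(\theta)=+\infty$ and $\hat u(t)$ diverges. The relaxed adjoint then has no gradient to track, and the constraint $m(\theta)=0$ appears nowhere in (\ref{Alg}). One might therefore expect the algorithm to fail for $n\leq4$. In fact the threshold is lower.

Our results are simplest for affine sources
\begin{equation}\label{Affine}
f(x,\theta)=f_0(x)+\sum_{i=1}^d\theta_ig_i(x),
\end{equation}
where $g_1,\dots,g_d\in L^2(\R^n)$ are nonnegative, compactly supported and linearly independent. Then $J$ has a unique minimizer $\theta^*$ unless it is identically $+\infty$, and we prove the following.
\begin{center}
\begin{tabular}{c|l|c}
dimension & behavior of $\theta(t)$, for every $\gamma,c>0$ & sharp rate\\ \hline
$n=1,2$ & not polynomially bounded, for generic $h$ & \\
$n=3$ & converges to $\theta^*$ for all data & $t^{-1/2}$\\
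$n=4$ & converges to $\theta^*$ for all data & $1/\log t$\\
$n\geq5$ & converges to $\theta^*$ for all data & $t^{-(n-4)/2}$
\end{tabular}
\end{center}
The rates hold when $c\gamma>|n-4|/2$, and for generic $h$ no choice of $c$ improves them. Here ``generic'' means outside a closed affine hyperplane. Thus the algorithm works exactly in the dimensions where Brownian motion is transient, and its rate is not monotone in the dimension.

A heuristic explains the threshold. For $n\leq3$, the leading part of (\ref{Alg}) is the fractional equation $\partial_t^{\,3-n/2}m=-C\alpha m$. For constant $\alpha$, such an equation is asymptotically stable precisely when its order is less than two \cite{Matignon}. The case $n=2$ is borderline, and we show that a logarithmic correction makes it unstable.

For $n\geq3$ we also treat nonlinear $f$, with no convexity assumption on $J$. In that generality our theorems concern bounded trajectories, and we prove boundedness for a class of sources that contains (\ref{Affine}). We do not treat other learning rates or variable coefficients.

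Two classical tools are used. One is the energy associated with a completely monotone Volterra kernel, combined with a primitive of the nonlinearity \cite{GLS,NS}. The other is the asymptotic block diagonalization of linear ODEs \cite{Eastham}.

\subsection{Organization of the proofs}

Section \ref{S:Setup} states the assumptions and reduces (\ref{Alg}) to an equation with memory for $\theta$. Section \ref{S:Conv} proves convergence for $n\geq3$ (Theorems \ref{T:Conv} and \ref{T:Bdd}). Section \ref{S:Rate} proves the sharp rates (Theorem \ref{T:Rate}). Section \ref{S:Div} proves divergence for $n\leq2$ (Theorem \ref{T:Div}).

\section{Assumptions, notation and the equation for the design variables}\label{S:Setup}

We write $(\varphi,\psi)=\int\varphi\psi\,dx$, applied componentwise to vectors, and $\langle\varphi\rangle=\int\varphi\,dx$. The heat semigroup is $S(t)=e^{-tA}$, and $\nabla$ always means $\nabla_\theta$. Convolution in time is $(k*z)(t)=\int_0^tk(\tau)z(t-\tau)\,d\tau$. Constants $C$ do not depend on $t$ and may change between occurrences. We write $a\asymp b$ if $C^{-1}b\leq a\leq Cb$. Let $X$ be the Banach space of real functions with finite norm
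\[
\norm{\varphi}_X=\norm{\varphi}_{L^2}+\int_{\R^n}(1+|x|^2)|\varphi(x)|\,dx.
\]

\begin{assumption}\label{A:Data}
We have $\gamma>0$ and $\alpha(t)=c/(1+t)$ with $c>0$. The functions $h,u_0,\hat u_0$ belong to $X$. The map $\theta\mapsto f(\theta)=f(\cdot,\theta)$ belongs to $C^3(\R^d;X)$ and has a bounded first derivative.
\end{assumption}

\begin{assumption}\label{A:Mass}
If $n\in\{3,4\}$, then $\nabla m$ never vanishes and every integral curve of $\nabla m$ meets $\{m=0\}$.
\end{assumption}

Both assumptions are in force throughout. The second holds whenever $m$ is affine and not constant, and in particular for (\ref{Affine}).

As an evolution equation on $L^2\times L^2\times\R^d$, system (\ref{Alg}) has a locally Lipschitz nonlinearity of linear growth. Picard iteration and Gronwall's inequality give a unique global mild solution, with $\theta\in C^1$. Applying Duhamel's formula twice yields
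\begin{equation}\label{Duhamel}
\hat u(t)=S(t)(\hat u_0+tu_0)-\int_0^tS(\tau)h\,d\tau+\int_0^t\tau S(\tau)f(\theta(t-\tau))\,d\tau.
\end{equation}

From here to the end of Section \ref{S:Rate} we assume $n\geq3$. Define
\[
\begin{array}{llll}
k(t)=(4\pi)^{-n/2}(1+t)^{1-n/2},\quad& p=n/2-1,\quad& M=\{m=0\}\quad&\text{if }n=3,4,\\[2pt]
k(t)=0,& p=n/2-2,& M=\R^d&\text{if }n\geq5.
\end{array}
\]
In all cases $1/2\leq p\leq n/2-1$. The kernel $k$ is the non-integrable part of the memory in (\ref{Duhamel}). The remaining part is described by
\[
b(t;\varphi,\psi)=t(\varphi,S(t)\psi)-k(t)\langle\varphi\rangle\langle\psi\rangle,\qquad B(\varphi,\psi)=\int_0^\infty b(t;\varphi,\psi)\,dt.
\]

\begin{lemma}\label{L:Obj}
The form $B$ is bounded and symmetric on $X$, and $B(\varphi,\varphi)\geq0$ if $n\geq5$ or $\langle\varphi\rangle=0$. The function
\[
J_0(\theta)=\frac12B(f(\theta),f(\theta))-\int_0^\infty(f(\theta),S(\tau)h)\,d\tau+\frac12\norm{h}_{L^2}^2+\frac\gamma2|\theta|^2
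\]
belongs to $C^3(\R^d)$. We have $J=J_0$ on $M$ and $J=+\infty$ outside $M$.
\end{lemma}

We abbreviate $m(\theta(t))$ to $m(t)$ when no confusion can arise.

\begin{lemma}\label{L:Eq}
Let $\ell=k*m$ and $R(t)=1+\sup_{s\leq t}|\theta(s)|$. Then
\begin{equation}\label{ThetaEq}
\theta'(t)=-\alpha(t)\big(\nabla J_0(\theta(t))+\ell(t)\nabla m(\theta(t))+\rho(t)\big),
\end{equation}
where
\begin{equation}\label{Rho}
|\rho(t)|\leq CR(t)(1+t)^{-p}+C\int_0^t(1+\tau)^{-1-p}|\theta(t)-\theta(t-\tau)|\,d\tau.
\end{equation}
Moreover,
\begin{equation}\label{Crude}
|\theta'(t)|\leq CR(t)(1+t)^{-1/2},\qquad|\rho(t)|\leq CR(t)(1+t)^{-1/4}.
\end{equation}
\end{lemma}

For $n=3,4$, equation (\ref{ThetaEq}) is a perturbed gradient descent for the Lagrangian $J_0+\ell m$, in which the multiplier $\ell$ accumulates the past violations of the constraint. We now prove the two lemmas.

\begin{proof}[Proof of Lemma \ref{L:Obj}]
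For $\varphi,\psi$ in the unit ball of $X$ we have $|(\varphi,S(t)\psi)|\leq C(1+t)^{-n/2}$ and
\begin{equation}\label{Kernel}
\big|t(\varphi,S(t)\psi)-(4\pi)^{-n/2}(1+t)^{1-n/2}\langle\varphi\rangle\langle\psi\rangle\big|\leq C(1+t)^{-n/2}.
\end{equation}
For $t\leq1$ these bounds hold because $S(t)$ is an $L^2$ contraction. For $t\geq1$ they follow from the heat kernel formula and $|e^{-|x-y|^2/4t}-1|\leq|x-y|^2/4t$. Hence $|b(t;\varphi,\psi)|\leq C(1+t)^{-1-p}$, so $B$ is bounded and $J_0\in C^3$.

By the spectral theorem, $\int_0^\infty t(\varphi,S(t)\varphi)\,dt$ equals $\norm{A^{-1}\varphi}_{L^2}^2$ if $\varphi$ is in the range of $A$, and $+\infty$ otherwise. In the first case we also have $(A^{-1}\varphi,h)=\int_0^\infty(\varphi,S(t)h)\,dt$. Since $\int_0^\infty k=\infty$ for $n=3,4$, the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:Eq}]
Insert (\ref{Duhamel}) into (\ref{Alg}). With $f$ and $\nabla f$ evaluated at $\theta(t)$ unless indicated otherwise, we obtain (\ref{ThetaEq}) with
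\begin{equation}\label{RhoExact}
\begin{aligned}
\rho(t)={}&\int_0^tb\big(\tau;\nabla f,f(\theta(t-\tau))-f\big)\,d\tau-\int_t^\infty b(\tau;\nabla f,f)\,d\tau\\
&+\int_t^\infty(\nabla f,S(\tau)h)\,d\tau+\big(\nabla f,S(t)(\hat u_0+tu_0)\big).
\end{aligned}
\end{equation}
The second line is $O((1+t)^{1-n/2})$, and the bound on $b$ gives (\ref{Rho}). In particular $|\rho|\leq CR$. Also $|\nabla J_0(\theta)|\leq CR$ and $|\ell|\leq CR(1+t)^{1/2}$, which gives the first bound in (\ref{Crude}).

For $0<\beta<1$, the average of $(1+s)^{-\beta}$ over $[t-\tau,t]$ is at most its average over $[-1,t]$. Thus
\begin{equation}\label{Avg}
\int_{t-\tau}^t(1+s)^{-\beta}ds\leq\frac{\tau(1+t)^{-\beta}}{1-\beta},\qquad0\leq\tau\leq t.
\end{equation}
It follows that $|\theta(t)-\theta(t-\tau)|\leq CR(t)\min\{1,\tau(1+t)^{-1/2}\}$. Inserting this into (\ref{Rho}) and using $p\geq1/2$ gives the second bound.
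\end{proof}

\section{Convergence to a stationary point for $n\geq3$}\label{S:Conv}

This section has two main results.

\begin{theorem}\label{T:Conv}
Let $n\geq3$ and suppose that $\theta(t)$ is bounded. Then every limit point of $\theta(t)$ as $t\to\infty$ belongs to $M$ and is a stationary point of the restriction of $J$ to $M$.
\end{theorem}

\begin{theorem}\label{T:Bdd}
Let $n\geq3$. Then $\theta(t)$ is bounded in each of the following cases:
\begin{itemize}
\item[(i)] $n\geq5$ and $f:\R^d\to X$ is bounded;
\item[(ii)] $\norm{\theta\cdot\nabla f(\theta)-f(\theta)}_X=o(|\theta|)$ as $|\theta|\to\infty$ and, if $n\leq4$, $m$ is affine.
\end{itemize}
For the sources (\ref{Affine}), $\theta(t)$ converges to the unique minimizer of $J$.
\end{theorem}

A nonlinear example of (ii) is $f(x,\theta)=\theta_1g(x)+g(x-x_0\tanh\theta_2)$, where $g\in C_c^\infty$, $\langle g\rangle\neq0$ and $x_0\in\R^n$.

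\subsection{Decay of the mass in dimensions three and four}

In this subsection $n\in\{3,4\}$. We have
\[
k(t)=\int_0^\infty e^{-\lambda t}\nu(d\lambda),\qquad\nu(d\lambda)=\frac{\lambda^{n/2-2}e^{-\lambda}}{(4\pi)^{n/2}\Gamma(n/2-1)}\,d\lambda.
\]
For a continuous real function $z$ and $\delta\in(0,1)$, define
\[
y_\lambda(t)=\int_0^te^{-\lambda\tau}z(t-\tau)\,d\tau,\qquad E_z(t)=\frac12\int_0^\infty y_\lambda(t)^2\nu(d\lambda),\qquad N_\delta(t)=\frac18\int_{t^{-\delta}}^\infty\frac{\nu(d\lambda)}{\lambda}.
\]
The function $N_\delta$ is increasing. For $t\geq2$ it satisfies $N_\delta(t)\asymp t^{\delta/2}$ if $n=3$, and $N_\delta(t)\asymp\log t$ if $n=4$. The next lemma shows that the memory acts on a slowly varying input like a penalty of strength $N_\delta(t)\to\infty$.

\begin{lemma}\label{L:Energy}
Let $\beta,\delta\in(0,1)$ and $t\geq2$. Suppose that $z\in C^1$ and $|z'(s)|\leq K(1+s)^{-\beta}$ for $0\leq s\leq t$. Then
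\[
z(t)(k*z)(t)\geq E_z'(t)+N_\delta(t)z(t)^2-CK^2t^{3\delta-2\beta},
\]
where $C$ depends only on $\beta$ and $\delta$.
\end{lemma}

\begin{proof}
We have $y_\lambda'=z-\lambda y_\lambda$ and $k*z=\int y_\lambda\,\nu(d\lambda)$. Therefore
\[
z\,(k*z)=E_z'+\int_0^\infty(\lambda y_\lambda)^2\,\frac{\nu(d\lambda)}{\lambda}.
\]
By (\ref{Avg}), $|\lambda y_\lambda(t)-(1-e^{-\lambda t})z(t)|\leq CKt^{-\beta}/\lambda$. For $\lambda\geq t^{-\delta}$ we have $1-e^{-\lambda t}\geq1/2$, and so
\[
(\lambda y_\lambda(t))^2\geq\tfrac18z(t)^2-CK^2t^{2\delta-2\beta}.
\]
Integrate over $\lambda\geq t^{-\delta}$ and use $N_\delta(t)\leq Ct^\delta$.
\end{proof}

We have no a priori uniform bound on $\ell$. We therefore construct a projection whose evolution does not involve $\ell$, and a function $W$ whose evolution involves $\ell$ only through the product in Lemma \ref{L:Energy}.

\begin{lemma}\label{L:Geom}
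There is a $C^2$ map $P:\R^d\to M$ with $DP\,\nabla m=0$ such that, for $x\in M$, $P(x)=x$ and $DP(x)$ is the orthogonal projection onto the tangent space of $M$. Given a ball in $\R^d$, there are $a_0>0$ and a $C^1$ function $W(\theta,a)$ such that, for $\theta$ in the ball and $|a|\leq a_0$, we have $|\theta-P(\theta)|\leq C|m(\theta)|$ and
\[
\nabla W\cdot\nabla m=m-a,\qquad W\asymp(m-a)^2,\qquad|\nabla W|+|\partial_aW|\leq C|m-a|.
\]
\end{lemma}

\begin{proof}
The vector field $\nabla m$ is bounded and $C^2$, so it has a complete $C^2$ flow $\Phi_s$. The function $m$ increases strictly along the flow. Let $\sigma=\sigma(\theta,a)$ solve $m(\Phi_\sigma\theta)=a$. For $a=0$ the solution exists for all $\theta$ by Assumption \ref{A:Mass}. By the implicit function theorem and compactness, it also exists for $\theta$ in the closed ball and small $|a|$, and it is $C^2$. Set
\[
P(\theta)=\Phi_{\sigma(\theta,0)}\theta,\qquad W(\theta,a)=\int_{\sigma(\theta,a)}^0\big(m(\Phi_s\theta)-a\big)\,ds.
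\]
The map $P$ fixes $M$ and is constant along the flow, which is normal to $M$. This gives the statements about $DP$.

The orbit segments involved lie in a compact set, on which $|\nabla m|\asymp1$. Hence $|m(\Phi_s\theta)-a|\asymp|s-\sigma|$ on these segments. It follows that $|\sigma|\asymp|m-a|$, $W\asymp(m-a)^2$ and $|\theta-P(\theta)|\leq C|m|$. The integrand in $W$ vanishes at $s=\sigma$, so $\nabla W=\int_\sigma^0\nabla(m\circ\Phi_s)\,ds$ and $\partial_aW=\sigma$. Both are $O(|m-a|)$. Finally, $W(\Phi_\epsilon\theta,a)=\int_{\sigma(\theta,a)}^\epsilon(m(\Phi_s\theta)-a)\,ds$. Differentiating at $\epsilon=0$ gives $\nabla W\cdot\nabla m=m-a$.
\end{proof}

\begin{lemma}\label{L:Mass}
If $\theta(t)$ is bounded, then
\[
\lim_{t\to\infty}m(t)=0,\qquad\int_0^\infty\alpha(t)m(t)^2dt<\infty,\qquad|\theta'(t)|\leq C(1+t)^{-9/16}.
\]
\end{lemma}

\begin{proof}
Let $N=N_{1/4}$ and $V=W(\theta,0)+\alpha E_m$. By (\ref{Crude}), Lemma \ref{L:Energy} applies to $z=m$ with $\beta=1/2$ and $\delta=1/4$. Since $\alpha'=-\alpha/(1+t)$, equation (\ref{ThetaEq}) gives
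\begin{align*}
V'&=-\alpha(m\ell-E_m')-\alpha\nabla W\cdot(\nabla J_0+\rho)-\frac{\alpha E_m}{1+t}\\
&\leq-\alpha Nm^2+C\alpha t^{-1/4}+C\alpha|m|-\frac{\alpha E_m}{1+t}.
\end{align*}
We have $C|m|\leq Nm^2/4+C^2/N$ and $t^{-1/4}\leq C/N$. For large $t$ we also have $W/(1+t)\leq\alpha Nm^2/4$. Hence, for large $t$,
\begin{equation}\label{Vineq}
V'\leq-\frac{V}{1+t}-\frac12\alpha Nm^2+\frac{C\alpha}{N}.
\end{equation}
This implies $((1+t)V)'\leq C/N$, and therefore $m^2\leq CV\leq C/N\to0$. As $N$ is increasing, (\ref{Vineq}) also implies
\[
(V/N)'\leq-\tfrac12\alpha m^2+C\alpha/N^2.
\]
The last term is integrable at infinity, even when $N\asymp\log t$. Thus $\int\alpha m^2<\infty$.

For $n=3$ we have shown $|m(t)|\leq C(1+t)^{-1/16}$, so $|\ell(t)|\leq C(1+t)^{7/16}$. For $n=4$ we have $|\ell(t)|\leq C\log(2+t)$. The bound on $\theta'$ now follows from (\ref{ThetaEq}).
\end{proof}

\subsection{Proofs of Theorems \ref{T:Conv} and \ref{T:Bdd}}

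For $n\geq5$ we let $P$ be the identity and put $E_m=0$.

\begin{proof}[Proof of Theorem \ref{T:Conv}]
Let $x(t)=P(\theta(t))$ and $G=DP\,\nabla J_0$. The vector field $G$ is $C^1$, and on $M$ it is the gradient of $J|_M$. Since $DP\,\nabla m=0$ for $n\leq4$ and $\ell=0$ for $n\geq5$, equation (\ref{ThetaEq}) gives
\begin{equation}\label{Xeq}
x'=-\alpha\big(G(x)+\zeta\big),\qquad|\zeta|\leq C\big(|\theta-x|+|\rho|\big).
\end{equation}
By (\ref{Crude}) and Lemmas \ref{L:Geom} and \ref{L:Mass}, we have $\theta-x\to0$ and $\int\alpha|\zeta|^2<\infty$. Because $x'$ is tangent to $M$,
\[
\frac{d}{dt}J(x)=G(x)\cdot x'\leq-\frac\alpha2|G(x)|^2+\frac\alpha2|\zeta|^2.
\]
As $J\geq0$, we conclude that $\int\alpha|G(x)|^2<\infty$. In the time variable $\int_0^t\alpha$, which ranges over $[0,\infty)$, the function $|G(x)|^2$ is integrable and, by (\ref{Xeq}), Lipschitz. It therefore tends to zero, and the theorem follows.
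\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Bdd}]
Fix $\bar\theta\in M$ and put $v=\theta-\bar\theta$. We first claim that
\begin{equation}\label{Coercive}
v\cdot\nabla J_0(\theta)\geq\frac\gamma2|v|^2-C_0m(\theta)^2-C,
\end{equation}
with $C_0=0$ if $n\geq5$. In case (i) this holds because $\nabla J_0(\theta)-\gamma\theta$ is bounded. In case (ii),
\[
v\cdot\nabla J_0(\theta)=B(f,f)+\gamma|v|^2+o(|v|^2)\qquad\text{as }|v|\to\infty.
\]
If $n\geq5$, then $B(f,f)\geq0$. If $n\leq4$, fix $\chi\in X$ with $\langle\chi\rangle=1$. Then $B(f-m\chi,f-m\chi)\geq0$, so $B(f,f)\geq-C|m|(1+|v|)$. Young's inequality proves the claim.

Let $V=\frac12|v(t)|^2+\alpha E_m$. If $n\leq4$, then $v\cdot\nabla m=m$ because $m$ is affine. In that case we apply Lemma \ref{L:Energy} with $\beta=1/2$, $\delta=1/4$ and $K=CR(t)$, and note that $N_{1/4}(t)\geq C_0$ for large $t$. In every dimension, (\ref{Crude}) and (\ref{Coercive}) then give, for large $t$,
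\[
V'\leq-\frac{\min\{c\gamma,1\}}{1+t}V+\frac{C}{1+t}\big(1+R(t)^2t^{-1/4}\big).
\]
Hence $V(t)\leq V(t_1)+C(1+R(t)^2t_1^{-1/4})$ for all large $t_1$ and all $t\geq t_1$, with $C$ independent of $t_1$. Since $R$ is nondecreasing, it follows that $R(t)^2\leq C(t_1)+Ct_1^{-1/4}R(t)^2$. Choosing $t_1$ large shows that $R$ is bounded.

The sources (\ref{Affine}) satisfy (ii). For them $M$ is an affine subspace, and by Lemma \ref{L:Obj} the function $J|_M$ is quadratic with Hessian at least $\gamma$. Its only stationary point is its minimizer, so Theorem \ref{T:Conv} gives the last assertion.
\end{proof}

\section{Sharp convergence rates at a nondegenerate minimum}\label{S:Rate}

The limit set of a bounded trajectory is connected. By Theorem \ref{T:Conv}, such a trajectory converges whenever the stationary points of $J|_M$ are isolated. Suppose now that $\theta(t)\to\theta^*$. Then
\[
\nabla J_0(\theta^*)+\ell^*\nabla m(\theta^*)=0,
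\]
where $\ell^*$ is the Lagrange multiplier if $n=3,4$, and $\ell^*=0$ if $n\geq5$.

\begin{assumption}\label{A:Hess}
There is $q>0$ with $cq>|n-4|/2$ such that $\xi^\top\nabla^2(J_0+\ell^*m)(\theta^*)\xi\geq q|\xi|^2$ for every $\xi$ tangent to $M$ at $\theta^*$.
\end{assumption}

Define
\[
r(t)=(1+t)^{-|n-4|/2}\quad\text{if }n\neq4,\qquad r(t)=\frac1{\log(e+t)}\quad\text{if }n=4.
\]

\begin{theorem}\label{T:Rate}
Let $n\geq3$ and suppose that $\theta(t)\to\theta^*$.
\begin{itemize}
\item[(a)] Under Assumption \ref{A:Hess}, $|\theta(t)-\theta^*|\leq Cr(t)$.
\item[(b)] Suppose that $\ell^*\neq0$ if $n=3,4$, and that $m(\theta^*)\nabla m(\theta^*)\neq0$ if $n\geq5$. Then, for every $c>0$,
\[
\limsup_{t\to\infty}\frac{|\theta(t)-\theta^*|}{r(t)}>0.
\]
\end{itemize}
\end{theorem}

\begin{remark}
For the sources (\ref{Affine}) the Hessian bound holds with $q=\gamma$. The target enters $\nabla J_0$ only through the vector $\int_0^\infty(g,S(\tau)h)\,d\tau$, where $g=(g_1,\dots,g_d)$. For $h=A\varphi$ with $\varphi\in C_c^\infty$ this vector equals $(g,\varphi)$, so it takes every value in $\R^d$. Consequently $\ell^*$ (for $n=3,4$) and $m(\theta^*)$ (for $n\geq5$) are nonconstant continuous affine functions of $h$. Part (b) therefore applies to all $h$ outside a closed affine hyperplane of $X$.
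\end{remark}

We prepare the proof with two lemmas. Put
\[
\Sigma(t)=\sup_{s\leq t}\frac{|\theta(s)-\theta^*|}{r(s)}.
\]
Call a function $w$ \emph{controlled} if for every $\epsilon>0$ there is $C_\epsilon$ such that
\[
|w(t)|\leq\big(C_\epsilon+\epsilon\Sigma(t)\big)r(t),\qquad t\geq0.
\]
For continuous $w$ it is enough to check this for large $t$. Our aim is to show that $\theta-\theta^*$ is controlled.

\begin{lemma}\label{L:RhoC}
The function $\rho$ is controlled.
\end{lemma}

\begin{proof}
Let $0\leq\tau_0\leq t/2$, and split the integral in (\ref{Rho}) at $\tau_0$ and $t/2$. Since $(1+t)^{-p}\leq Cr(t)$ and $r(t/2)\leq Cr(t)$, we obtain
\begin{equation}\label{Split}
|\rho(t)|\leq Cr(t)+C(1+\tau_0)^{-p}\Sigma(t)r(t)+C\tau_0\sup_{[t/2,t]}|\theta'|,
\end{equation}
with $C$ independent of $\tau_0$. If $n\leq4$, then $|\theta'|\leq Cr$ by (\ref{Crude}), and it suffices to fix $\tau_0$ large. If $n\geq5$, take first $\tau_0=0$ to get $|\rho|\leq C(1+\Sigma)r$. Then (\ref{ThetaEq}) gives $|\theta'|\leq C\alpha(1+\Sigma)r$. Now fix $\tau_0$ large in (\ref{Split}) and use $\alpha(t)\to0$.
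\end{proof}

\begin{lemma}\label{L:MassC}
If $n\in\{3,4\}$, then $m(t)$ is controlled.
\end{lemma}

\begin{proof}
We compare $m(t)$ with the mass that is needed to sustain the multiplier $\ell^*$. Let $a(t)=c_n\ell^*r(t)$, with $c_3=8\sqrt\pi$ and $c_4=16\pi^2$. Then
\begin{equation}\label{Ref}
|a'|\leq C\alpha r,\qquad|k*a-\ell^*|\leq Cr.
\end{equation}
For $n=3$, the second bound follows from
\[
\int_0^t(1+t-s)^{-1/2}(1+s)^{-1/2}ds=\pi+O(t^{-1/2}).
\]
For $n=4$, consider $\int_0^t(1+t-s)^{-1}r(s)\,ds$. The interval $[0,t/2]$ contributes $O(r(t))$. On $[t/2,t]$ we have $r(s)=r(t)+O(r(t)^2)$, so this interval contributes $1+O(r(t))$.

Put $z=m-a$. Since $\nabla J_0+\ell^*\nabla m$ vanishes at $\theta^*$, equations (\ref{ThetaEq}) and (\ref{Ref}) and Lemma \ref{L:RhoC} give
\[
\theta'=-\alpha\big((k*z)\nabla m(\theta)+w\big),\qquad|w|\leq C(1+\Sigma)r.
\]
By Lemma \ref{L:Mass}, we may apply Lemma \ref{L:Energy} to $z$ with $\beta=9/16$ and $\delta=1/32$. With $N=N_{1/32}$, the error term is $Ct^{-33/32}\leq Cr^2/N$. For large $t$, let $V=W(\theta,a)+\alpha E_z$. Arguing as for (\ref{Vineq}), we obtain
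\begin{align*}
V'&\leq-\alpha Nz^2+C\alpha\frac{r^2}{N}+C\alpha|z|(1+\Sigma)r-\frac{\alpha E_z}{1+t}\\
&\leq-\frac{V}{1+t}+C\alpha(1+\Sigma)^2\frac{r^2}{N}.
\end{align*}
Therefore, for large $t_1$ and $t\geq t_1$,
\[
(1+t)V(t)\leq(1+t_1)V(t_1)+C(1+\Sigma(t))^2\int_{t_1}^t\frac{r(s)^2}{N(s)}\,ds.
\]
Given $\epsilon>0$, we can choose $t_1$ so that the last integral is at most $\epsilon^2(1+t)r(t)^2$ for all $t\geq t_1$. For $n=3$ this is because $r^2/N$ is integrable at infinity and $(1+t)r^2=1$. For $n=4$ it is because $N\to\infty$ and $\int_0^tr^2\leq C(1+t)r(t)^2$. In both cases $(1+t)^{-1}\leq Cr^2$, so
\[
z^2\leq CV\leq\big(C_\epsilon+C\epsilon^2(1+\Sigma)^2\big)r^2.
\]
Thus $z$ is controlled, and so is $m=z+a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Rate}]
(a) Let $x=P(\theta)$ and $\zeta$ be as in (\ref{Xeq}). By Lemmas \ref{L:Geom}, \ref{L:RhoC} and \ref{L:MassC}, both $\theta-x$ and $\zeta$ are controlled. We have $G=DP\,\nabla(J_0+\ell^*m)$, and $x-\theta^*$ is tangent to $M$ at $\theta^*$ up to an error $O(|x-\theta^*|^2)$. Hence
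\[
(x-\theta^*)\cdot G(x)\geq(q-o(1))|x-\theta^*|^2.
\]
Choose $q'<q$ with $2cq'>|n-4|$. By (\ref{Xeq}) and Young's inequality, for large $t$,
\[
\frac{d}{dt}|x-\theta^*|^2\leq-\frac{2cq'}{1+t}|x-\theta^*|^2+\frac{C|\zeta|^2}{1+t}.
\]
The choice of $q'$ ensures that
\[
1+\int_0^t(1+s)^{2cq'-1}r(s)^2ds\leq C(1+t)^{2cq'}r(t)^2.
\]
Using the integrating factor $(1+t)^{2cq'}$ and the monotonicity of $\Sigma$, we find that $x-\theta^*$ is controlled. So $\theta-\theta^*$ is controlled. Taking $\epsilon=1/2$ gives $\Sigma(t)\leq C_{1/2}+\Sigma(t)/2$, which proves (a).

(b) Suppose that $\theta(t)-\theta^*=o(r(t))$. Let first $n\in\{3,4\}$. Then $m=o(r)$. Since $k*r$ is bounded and $k(t)\to0$, we get $\ell(t)\to0$. Equation (\ref{ThetaEq}) becomes $\theta'=\alpha(\ell^*\nabla m(\theta^*)+o(1))$. This contradicts the convergence of $\theta$, because $\int\alpha=\infty$.

Now let $n\geq5$, so that $r(t)=(1+t)^{-p}$. The first integral in (\ref{RhoExact}) is $o(t^{-p})$. On $\tau\leq t/2$ this follows from our supposition, and on $\tau\geq t/2$ it follows from $t^{-1}\int_0^t|\theta(s)-\theta(t)|\,ds\to0$. The second line of (\ref{RhoExact}) is $O(t^{-p-1})$, and $\nabla J_0(\theta(t))=o(t^{-p})$. Evaluating the remaining term by (\ref{Kernel}), we obtain
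\[
\theta'(t)=c\,t^{-p-1}\Big(\frac{m(\theta^*)\nabla m(\theta^*)}{p(4\pi)^{n/2}}+o(1)\Big).
\]
Integration over $[t,\infty)$ shows that $t^p(\theta(t)-\theta^*)$ has a nonzero limit, a contradiction.
\end{proof}

\section{Divergence in dimensions one and two}\label{S:Div}

We finally show that the restriction $n\geq3$ cannot be removed.

\begin{theorem}\label{T:Div}
Let $n\in\{1,2\}$ and let $f$ be as in (\ref{Affine}). Fix $\gamma,c>0$, $\theta_0$, $u_0$, and one of the two functions $h$ and $\hat u_0$. There is a closed affine hyperplane of $X$ such that, whenever the other function lies outside it,
\[
\limsup_{t\to\infty}t^{-K}|\theta(t)|=\infty\qquad\text{for every }K>0.
\]
\end{theorem}

\begin{remark}
The Dirichlet heat semigroups of balls converge strongly to $S(t)$ as the radius tends to infinity. By (\ref{Duhamel}) and Gronwall's inequality, the corresponding design variables converge to $\theta(t)$ locally uniformly in time. So for $n\leq2$ and the data of Theorem \ref{T:Div}, no bound on $\sup_t|\theta(t)|$ holds uniformly in the size of a bounded domain.
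\end{remark}

Because $1/\alpha$ is affine in $t$, the Laplace transform turns the equation for $\theta$ into a first-order ODE. Let $g=(g_1,\dots,g_d)^\top$ and $\mu=\langle g\rangle\neq0$. For $\operatorname{Re}s>0$ define the complex symmetric matrices
\[
H(s)=\int_0^\infty e^{-st}\,t\,(g,S(t)g^\top)\,dt,\qquad D(s)=I+\frac cs\big(\gamma I+H(s)\big).
\]
Dot products of complex vectors are bilinear. We work on the curve
\[
\mathcal C=\{s(\omega)=\omega^2+i\omega:\ \omega>0\}.
\]

\begin{lemma}\label{L:Y}
The equation $dY/ds=-D(s)Y$ has a solution on $\mathcal C$ such that:
\begin{itemize}
\item[(i)] $|Y|=O(\omega^K)$ as $\omega\to0$ for every $K$, and $|Y|=O(e^{-\omega^2/2})$ as $\omega\to\infty$;
\item[(ii)] $|\mu\cdot Y|\geq\frac12|\mu||Y|>0$ for small $\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
Write the equation as $dY/d\omega=\mathcal A(\omega)Y$, where $\mathcal A=-s'(\omega)D(s(\omega))$. As $\omega\to\infty$ we have $\mathcal A=-(2\omega+i)I+O(1/\omega)$, so every solution has the stated decay there. It remains to study $\omega\to0$.

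Let $\Pi$ be the orthogonal projection onto $\mu$, let $\Pi^\perp=I-\Pi$, and set
\[
Q=\iint|x-y|^2g(x)g(y)^\top dx\,dy.
\]
Since $\mu\cdot g$ is nonnegative and nonzero, $\mu^\top Q\mu>0$. If $\xi\in\R^d$ is orthogonal to $\mu$, then $\xi\cdot g$ has zero mass, and so
\[
\xi^\top Q\xi=-2\Big|\int x\,(\xi\cdot g(x))\,dx\Big|^2\leq0.
\]
The matrix $t(g,S(t)g^\top)$ is bounded for $t\leq1$. For $t\geq1$ it equals
\[
(4\pi)^{-n/2}t^{1-n/2}\Big(\mu\mu^\top-\frac{Q}{4t}\Big)+O(t^{-1-n/2}).
\]
The remainder is integrable. Thus, as $s\to0$ on $\mathcal C$,
\[
H(s)=\begin{cases}\frac14s^{-3/2}\mu\mu^\top+O(|s|^{-1/2}),&n=1,\\[3pt]
\frac1{4\pi s}\mu\mu^\top-\frac1{16\pi}\log(1/s)\,Q+O(1),&n=2.\end{cases}
\]
On $\mathcal C$ we have $s'/s=1/\omega+O(1)$ and $-s'/s^2=i/\omega^2+O(1)$. With $L=\log(1/\omega)$, it follows that
\[
\mathcal A=\begin{cases}\frac{c|\mu|^2}4e^{i\pi/4}\omega^{-5/2}\,\Pi+O(\omega^{-3/2}),&n=1,\\[3pt]
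\frac{ic|\mu|^2}{4\pi\omega^2}\,\Pi+\frac{cL}{16\pi\omega}\,Q+O(1/\omega),&n=2.\end{cases}
\]

For $n=1$ put $Z=Y$. For $n=2$ put $Y=(I+\omega LT)Z$, where $T=\frac{i}{4|\mu|^2}[\Pi,Q]$ and $[\cdot,\cdot]$ is the commutator. The coefficient matrix for $Z$ is then $\mathcal A+\omega L[\mathcal A,T]+O(L^2)$. Since $[\Pi,[\Pi,Q]]=\Pi Q\Pi^\perp+\Pi^\perp Q\Pi$, it equals
\[
\frac{ic|\mu|^2}{4\pi\omega^2}\,\Pi+\frac{cL}{16\pi\omega}\big(\Pi Q\Pi+\Pi^\perp Q\Pi^\perp\big)+O(1/\omega).
\]
In both dimensions we conclude that
\[
\frac{d}{d\omega}|\Pi Z|^2\geq\eta|\Pi Z|^2-o(\eta)|Z|^2,\qquad\frac{d}{d\omega}|\Pi^\perp Z|^2\leq o(\eta)|Z|^2.
\]
Here $\eta(\omega)$ is a positive multiple of $\omega^{-5/2}$ if $n=1$, and of $L/\omega$ if $n=2$.

For small $\omega_0$, the cone $\{|\Pi^\perp Z|\leq|\Pi Z|\}$ is therefore invariant as $\omega$ increases in $(0,\omega_0]$. Inside the cone, $\frac{d}{d\omega}|\Pi Z|^2\geq\frac\eta2|\Pi Z|^2$. Start solutions from $Z=\mu$ at a sequence of points tending to $0$, and normalize them so that $|Z(\omega_0)|=1$. A subsequence converges to a nonzero solution that lies in the cone on all of $(0,\omega_0]$. This solution satisfies
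\[
|Z(\omega)|^2\leq2\exp\Big(-\frac12\int_\omega^{\omega_0}\eta\Big).
\]
Since $\omega\eta(\omega)\to\infty$ and $Y=(I+o(1))Z$, both (i) and (ii) follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Div}]
Suppose that $\theta$ is polynomially bounded. By (\ref{Alg}) and (\ref{Duhamel}), so is $\theta'$. Let $\Xi(s)=s\int_0^\infty e^{-st}\theta(t)\,dt$. The Laplace transform of $(1+t)\theta'$ is $\Xi-\theta_0-\Xi'$. Transforming the equation $(1+t)\theta'=-c(\gamma\theta+(g,\hat u))$ and using (\ref{Duhamel}), we obtain
\[
\Xi'(s)=D(s)\Xi(s)+cF(s)-\theta_0,\qquad\operatorname{Re}s>0,
\]
where
\[
F(s)=\Big(g,\ (s+A)^{-1}\Big(\hat u_0-\frac hs\Big)+(s+A)^{-2}\Big(u_0+\frac{f_0}s\Big)\Big).
\]
Let $Y$ be as in Lemma \ref{L:Y}. It depends only on $g$, $\gamma$ and $c$. As $D$ is symmetric, $(Y\cdot\Xi)'=Y\cdot(cF-\theta_0)$. On $\mathcal C$ we have $\operatorname{Re}s=\omega^2$, so $\Xi$ and $F$ are bounded by a constant times a power of $\omega+1/\omega$. By Lemma \ref{L:Y}(i) the boundary terms vanish, and
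\begin{equation}\label{Solv}
\int_{\mathcal C}Y(s)\cdot\big(cF(s)-\theta_0\big)\,ds=0.
\end{equation}
The functions $\hat u_0$ and $h$ enter (\ref{Solv}) only through $c(w_0,\hat u_0)-c(w_1,h)$, where
\[
w_j=\int_{\mathcal C}s^{-j}(s+A)^{-1}\big(Y(s)\cdot g\big)\,ds\in L^2(\R^n;\mathbb C),\qquad j=0,1.
\]
Since $X$ is dense in $L^2$, it remains to prove that $w_j\neq0$ for $j=0,1$. The real or the imaginary part of (\ref{Solv}) then defines the required hyperplane.

Suppose that $w_j=0$. Define
\[
\Lambda(z)=\int_{\mathcal C}\frac{s^{-j}Y(s)}{s-z}\,ds,\qquad\psi(z)=\int_{\R^n}g(x)\cosh(x_1\sqrt z)\,dx.
\]
The function $\Lambda$ is holomorphic on the connected set $\mathbb C\setminus(\mathcal C\cup\{0\})$. The function $\psi$ is entire, because $g$ has compact support. Taking the Fourier transform of $w_j$ gives
\[
\Big(\int g(x)e^{-i\xi\cdot x}dx\Big)\cdot\Lambda(-|\xi|^2)=0
\]
for almost every $\xi$, and hence for all $\xi\neq0$ by continuity. Averaging over two opposite points of the first coordinate axis shows that $\psi\cdot\Lambda=0$ on the negative real axis. By analytic continuation, $\psi\cdot\Lambda$ vanishes identically.

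By the Plemelj formula, $\Lambda$ jumps by $2\pi i\,s^{-j}Y(s)$ across $\mathcal C$. Hence $\psi(s)\cdot Y(s)=0$ on $\mathcal C$. But $\psi(s)\to\mu$ as $s\to0$, so this contradicts Lemma \ref{L:Y}(ii).
\end{proof}

\end{document}
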